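\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{test}[theorem]{Test}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\hK}{{}^{N}\!K}

\begin{document}

\title{Dependence of all orders in one graph: a cut representation of distance multivariance and exact tests for the dependence structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Networks built from bivariate dependence measures miss dependence of higher order. We show that, nevertheless, one weighted graph on the variables describes the dependence between all groups of variables. Its edge weights are given by swap covariances. These are expectations of an explicit bounded function of four observations, and they extend generalized distance covariance. Two variables have swap covariance zero if and only if some split of the family into two independent groups separates them.

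The main theorem is quantitative. For every partition of the variables the dependence between the blocks, measured by distance multivariance or dHSIC, is bounded from above and below by the weight of the edges which the partition cuts. This holds for all distributions, after an arbitrarily small relative change of the kernel weights. If the sum of these weights is bounded, the constants do not depend on the number $n$ of variables.

Moreover, the hypothesis that two variables can be separated, a union of $2^{n-2}$ independence hypotheses, is equivalent to a single symmetry. This yields tests which are exact for every sample size $N$ and consistent against all alternatives. The resulting estimator of the independent clusters controls the familywise error, needs $O(n^2N^2)$ operations and has minimax optimal sample size under a separation condition.
\end{abstract}

\noindent\textit{Keywords:} higher order dependence, dependence structure, distance multivariance, HSIC, independence clustering, graph cuts, exact tests, hypercontractivity.

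\section{Introduction}

The dependence of many variables is usually displayed as a network whose edges carry a bivariate dependence measure. Such a network can be empty although the variables are strongly dependent. For instance, if $n$ random signs are uniformly distributed subject to their product being $1$, then any $n-1$ of them are independent.

Distance multivariance \cite{BKS} detects dependence of this kind. On its basis B\"ottcher \cite{Boe} proposed to estimate and draw the \emph{dependence structure}: tuples of increasing size are tested, dependent tuples receive additional nodes and are merged, and the search goes on until the remaining clusters are independent. Three difficulties are pointed out in \cite[Section 6]{Boe}. There are $2^n-n-1$ tuples. The full picture can be overloaded. Finally, each round of tests depends on the outcome of the earlier rounds, which obstructs the control of the global error. These seem to be the price for leaving pairs behind, and it has been argued that a proximity matrix is of no use for finding independent clusters \cite{Rya}.

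That argument concerns matrices whose entry $(i,j)$ depends only on the distribution of $(X_i,X_j)$. We construct a matrix $K$ whose entries also involve the other variables. Take two independent observations, and for each $k\ne i,j$ forget which of the two values of $X_k$ came from which observation. Then $K_{ij}$ measures whether a swap of the two values of $X_i$ can be noticed. The following results hold without any assumption on the distribution.

\begin{itemize}
\item \textbf{Characterization of the clusters} (Theorem \ref{thm:char}): $K_{ij}>0$ if and only if $X_i$ and $X_j$ belong to the same block of the finest partition into independent groups.
\item \textbf{Dependence is a cut function} (Theorem \ref{thm:cut}): Give each variable a weight $\theta_k>0$. Let $D_\theta(\pi)$ be the corresponding squared $L^2$ distance between the characteristic function and its factorization along a partition $\pi$. Then for every $\gamma>1$ and all partitions $\pi$
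\begin{equation}\label{eq:intro}
C^{-1}D_{\theta/\gamma}(\pi)\ \le \sum_{i<j\text{ separated by }\pi}\theta_i\theta_jK_{ij}(\theta)\ \le\ C\,D_{\gamma\theta}(\pi),
\end{equation}
where $C$ depends only on $\gamma$ and $\sum_k\theta_k$. In particular, total multivariance is comparable to the total weight of the graph. For $\gamma=1$ no choice of edge weights has this property in general (Example \ref{ex:sharp}).
\item \textbf{Exact tests} (Section \ref{sec:test}): Whether two variables lie in the same cluster can be tested by flipping signs, or with an explicit distribution-free rejection level. The unknown split never has to be searched for.
\item \textbf{Visualization and detection} (Section \ref{sec:detect}): A graph with at most $4(n-1)$ edges suffices for \eqref{eq:intro}. The clusters are estimated by $\binom n2$ tests which are fixed in advance. If the clusters are connected with strength $\varepsilon$, then a sample size of order $\varepsilon^{-2}\log n$ is sufficient and necessary.
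\end{itemize}

The classical model for the first inequality in \eqref{eq:intro} is Newman's inequality \cite{New}. It bounds the difference between a characteristic function and the product of its marginals by a sum of covariances. It requires associated variables, for which pairwise independence already implies independence.

Several methods exist for finding the clusters. Ryabko \cite{Rya} gave a consistent algorithm which uses polynomially many adaptive comparisons of mutual informations; its guarantees are asymptotic. Marrelec and Giron \cite{MG} test all $2^{n-1}-1$ splits of a Gaussian vector. The kernel tests for factorization in \cite{SGB,LPMB} consist of subtests indexed by splits. For positive densities the clusters are also the components of the conditional independence graph, but for continuous variables the edges of that graph admit no valid nontrivial test without further assumptions \cite{SP}.

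We use the following known ideas. Measuring dependence through Gaussian fields goes back to \cite{SR}, see also \cite{BKS}. Sums and differences of two independent copies are a standard device for correlation inequalities \cite{Gin}. The expression $F\partial_i\partial_jF-\partial_iF\partial_jF$ behind $K_{ij}$ is, up to its sign, the Rayleigh difference of a multi-affine polynomial \cite{Bra}. That such determinants detect factors in disjoint variables is known from Shpilka and Volkovich \cite{SV}, and Hessians of logarithmic generating functions are used in source separation \cite{Yer}. To our knowledge the measure $K$, the exact tests and the inequalities \eqref{eq:intro} are new. The main step towards \eqref{eq:intro} is a linear stability estimate for the equation $\partial_s\partial_t\log g=0$ which remains valid when $g$ has zeros (Lemma \ref{lem:stab}).

Examples, which also show the limitations of the method, are given in Section \ref{sec:ex}. The technical proofs are collected in Section \ref{sec:proofs}.

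\section{Swap covariance}\label{sec:def}

Let $n\ge2$, $[n]:=\{1,\dots,n\}$ and $X=(X_1,\dots,X_n)$, where $X_k$ is an arbitrary $\R^{d_k}$ valued random variable. For $S\subset[n]$ let $f_S$ be the characteristic function of $X_S:=(X_k)_{k\in S}$, with $f_\emptyset=1$ and $f_k:=f_{\{k\}}$. Fix symmetric probability measures $\rho_k$ on $\R^{d_k}$ with full topological support, put $\rho_S:=\otimes_{k\in S}\rho_k$ and
\[
\kappa_k(x,y):=\int\ee^{\ii(x-y)\cdot t}\rho_k(dt).
\]
Thus $\kappa_k(x,y)=1-\psi_k(x-y)$ for a bounded distance $\psi_k$ in the sense of \cite{Boe}. Gaussian and Laplace kernels are examples. The \textbf{distance multivariance} of $X_S$ is given by
\[
M^2(X_S):=\int\Big|\E\prod_{k\in S}\big(\ee^{\ii X_k\cdot t_k}-f_k(t_k)\big)\Big|^2\rho_S(dt).
\]
For $|S|=2$ this is generalized distance covariance, or equivalently HSIC. A family is \textbf{$m$-independent} if any $m$ of its members are independent.

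Call $A\subset[n]$ \textbf{free} if $X_A$ and $X_{A^c}$ are independent. If $A$ and $B$ are free, then the four groups indexed by $A\cap B$, $A\setminus B$, $B\setminus A$ and $(A\cup B)^c$ are independent. Hence the free sets form an algebra. Its atoms are the \textbf{clusters}, and they form the finest partition into independent groups. They are also the components of the clustered dependence structure of \cite{Boe}, because a minimal dependent family cannot meet both a free set and its complement.

Fix weights $\theta\in(0,\infty)^n$. We write $\theta^S:=\prod_{k\in S}\theta_k$, $\theta(S):=\sum_{k\in S}\theta_k$ and $|\theta|:=\theta([n])$. The default is $\theta_k=1/n$. For two pairs of observations $u=(x,x')$ and $v=(y,y')$ define
\begin{align*}
\kappa_k^-(u,v)&:=\kappa_k(x_k,y_k)-\kappa_k(x_k,y_k')-\kappa_k(x_k',y_k)+\kappa_k(x_k',y_k'),\\
\kappa_k^+(u,v)&:=1+\theta_k\big[\kappa_k(x_k,y_k)+\kappa_k(x_k,y_k')+\kappa_k(x_k',y_k)+\kappa_k(x_k',y_k')\big]\\
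&\qquad+\theta_k^2\big[\kappa_k(x_k,y_k)\kappa_k(x_k',y_k')+\kappa_k(x_k,y_k')\kappa_k(x_k',y_k)\big].
\end{align*}
A swap of $x_k$ and $x_k'$ changes the sign of $\kappa_k^-$ and preserves $\kappa_k^+$. For $i\ne j$ the \textbf{swap covariance} is
\begin{equation}\label{eq:K}
K_{ij}(\theta):=\E\,h_{ij}(U,U'),\qquad h_{ij}:=\frac14\,\kappa_i^-\kappa_j^-\prod_{k\ne i,j}\kappa_k^+,
\end{equation}
where the pairs $U=(X,X')$ and $U'=(X'',X''')$ consist of four independent copies of $X$.

All proofs rest on a Gaussian representation. On a separate probability space let $\zeta_{k,l}$ be independent standard complex Gaussian variables. Expectation and $L^p$ norms on this space are denoted by $\E_\zeta$ and $\|\cdot\|_p$, whereas $\E$ integrates only over the data. Choose orthonormal bases $(e_{k,l})_l$ of $L^2(\rho_k)$. Let $I_S$ be the linear isometry on $L^2(\rho_S)$ which maps $\otimes_{k\in S}e_{k,l_k}$ to $\prod_{k\in S}\zeta_{k,l_k}$. Then $I_{S\cup T}(g\otimes g')=I_S(g)I_T(g')$ for disjoint $S,T$. The $G_k(x):=I_{\{k\}}(t\mapsto\ee^{\ii x\cdot t})$ are independent circular Gaussian fields with $\E_\zeta G_k(x)\overline{G_k(y)}=\kappa_k(x,y)$. For $z\in\C^n$ and $B\subset[n]$ define the random polynomials
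\begin{equation}\label{eq:F}
F_B(z):=\sum_{S\subset B}z^SI_S(f_S)=\E\prod_{k\in B}\big(1+z_kG_k(X_k)\big),\qquad F:=F_{[n]}.
\end{equation}
The expectation exists as a Bochner integral in every $L^p$, $p<\infty$. Writing $F=Q_0+z_iQ_1+z_jQ_2+z_iz_jQ_3$ with polynomials $Q_0,\dots,Q_3$ in the remaining variables, we have
\begin{equation}\label{eq:W}
W_{ij}:=F\,\partial_i\partial_jF-\partial_iF\,\partial_jF=Q_0Q_3-Q_1Q_2.
\end{equation}
Put $r:=(\sqrt{\theta_1},\dots,\sqrt{\theta_n})$ and
\[
\xi_{ij}(u):=\frac12\big(G_i(x_i)-G_i(x_i')\big)\big(G_j(x_j)-G_j(x_j')\big)\prod_{k\ne i,j}\big(1+r_kG_k(x_k)\big)\big(1+r_kG_k(x_k')\big).
\]
Multiplying out the two differences shows $\E\,\xi_{ij}(U)=W_{ij}(r)$. Together with Wick's formula this gives
\begin{equation}\label{eq:rep}
h_{ij}(u,v)=\E_\zeta\,\xi_{ij}(u)\overline{\xi_{ij}(v)}\qquad\text{and}\qquad K_{ij}(\theta)=\|\E\,\xi_{ij}(U)\|_2^2=\|W_{ij}(r)\|_2^2.
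\end{equation}

For $a\in\mathbb N_0^n$ let $\mathcal G_a$ be the closed linear span in $L^2$ of those monomials in the $\zeta_{k,l}$, without conjugates, which have degree $a_k$ in $(\zeta_{k,l})_l$ for each $k$. These spaces are mutually orthogonal. Such a monomial is harmonic and homogeneous in the real and imaginary parts of its variables. Hence $\mathcal G_a$ lies in the Wiener chaos of order $|a|:=\sum_ka_k$, on which all $L^p$ norms with $p<\infty$ are equivalent \cite[Chapter 5]{Jan}. It follows that $\mathcal G_a\mathcal G_b\subset\mathcal G_{a+b}$.

We call a random polynomial $P(z)=\sum_az^aP_a$ \textbf{graded} if $P_a\in\mathcal G_a$ for all $a$. In this case
\begin{equation}\label{eq:graded}
\|P(z)\|_2^2=\sum_a|z^a|^2\,\|P_a\|_2^2,
\end{equation}
which is nondecreasing in each $|z_k|$. The $F_B$ are graded, and sums, products and the operators $z_k\partial_k$ preserve this property. In particular $V_{ij}:=z_iz_jW_{ij}$ is graded.

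\begin{theorem}[Characterization of the clusters]\label{thm:char}
For $i\ne j$ and any $\theta\in(0,\infty)^n$ the following are equivalent:
\begin{enumerate}[i)]
\item $i$ and $j$ belong to different clusters,
\item the distribution of $\big(X_i,X_i',X_j,X_j',(\{X_k,X_k'\})_{k\ne i,j}\big)$, where $\{X_k,X_k'\}$ is an unordered pair, is invariant under the exchange of its first two entries,
\item $K_{ij}(\theta)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under i) there is a free set $A$ with $i\in A$ and $j\notin A$. Exchanging $X_A$ and $X_A'$ preserves the distribution of $(X,X')$, and this gives ii). The function $h_{ij}(\cdot,v)$ depends only on the tuple in ii) and it changes its sign under the exchange. Hence ii) implies iii).

Assume iii). By \eqref{eq:rep} and \eqref{eq:graded}, almost surely $W_{ij}$ is the zero polynomial. Fix such an outcome. Then \eqref{eq:W} yields
\[
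Q_0F=(Q_0+z_iQ_1)(Q_0+z_jQ_2).
\]
Both factors on the right are nonzero since $Q_0(0)=1$. The first does not involve $z_j$ and the second does not involve $z_i$. By unique factorization in $\C[z]$, no irreducible factor of $F$ involves both $z_i$ and $z_j$. Moreover, the irreducible factors involve disjoint sets of variables, because $F$ has degree at most one in each variable. Let $A$ index the variables of the factor involving $z_i$, with $A:=\{i\}$ if there is no such factor. Then $j\notin A$, and $F(0)=1$ gives $F=F_AF_{A^c}$. The coefficient of $z_1\cdots z_n$ shows
\begin{equation}\label{eq:top}
I_{[n]}\big(f_{[n]}-f_A\otimes f_{A^c}\big)=0.
\end{equation}
There are finitely many sets, so for one fixed $A$ with $i\in A$, $j\notin A$ equation \eqref{eq:top} holds with positive probability.

On the other hand, $g\ne0$ implies $I_S(g)\ne0$ almost surely. To see this pick $k\in S$ and write $g=\sum_lg_l\otimes e_{k,l}$. Given all $\zeta_{k',l}$ with $k'\ne k$, the variable $I_S(g)$ is Gaussian with variance $\sum_l|I_{S\setminus\{k\}}(g_l)|^2$. This variance is almost surely positive by induction on $|S|$. Thus $f_{[n]}=f_A\otimes f_{A^c}$ holds $\rho_{[n]}$-almost everywhere, and by continuity and full support it holds everywhere. So $A$ is free.
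\end{proof}

The next result shows that each dependency node of the full dependence structure of \cite{Boe} contributes its squared multivariance to the edges between its variables.

\begin{proposition}[Expansion of swap covariance]\label{prop:exp}
$K_{ij}(\theta)$ is a polynomial in $(\theta_k)_{k\ne i,j}$ with nonnegative coefficients, and it does not decrease when variables are added to the family. If $i,j\in S$ and $X_S$ is $(|S|-1)$-independent, then the coefficient of $\theta^{S\setminus\{i,j\}}$ is $M^2(X_S)$. In particular, the constant term is $M^2(X_i,X_j)$.
\end{proposition}

\begin{proof}
The first claim is \eqref{eq:graded} for $V_{ij}$. Removing $X_k$ from the family amounts to setting $\theta_k=0$, which gives the second claim. Let $S':=S\setminus\{i,j\}$ and $\mu_T:=I_T(f_T)$. By \eqref{eq:W} the coefficient of $z^{S'}$ in $W_{ij}$ is
\[
\sum_{T\subset S'}\big(\mu_{S'\setminus T}\,\mu_{T\cup\{i,j\}}-\mu_{(S'\setminus T)\cup\{i\}}\,\mu_{T\cup\{j\}}\big).
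\]
By $(|S|-1)$-independence every product in this sum except $\mu_\emptyset\mu_S$ equals $\prod_{k\in S}\mu_{\{k\}}$. Hence the sum is $I_S(f_S-\otimes_{k\in S}f_k)$. Expanding the product in the definition of $M^2(X_S)$ shows in the same way that its expectation is $f_S-\otimes_{k\in S}f_k$.
\end{proof}

\section{Comparison of swap covariance to other dependence measures}\label{sec:compare}

\subsection{The dependence between groups is a cut function}

For $T\subset[n]$ let $\nu_T:=\otimes_{k\in T}(\delta_0+\theta_k\rho_k)$. For a partition $\pi$ of $T$ set
\begin{equation}\label{eq:D}
D_\theta(\pi):=\int\Big|f_T-\prod_{B\in\pi}f_B\Big|^2d\nu_T=\sum_{S\subset T}\theta^S\int\Big|f_S-\prod_{B\in\pi}f_{S\cap B}\Big|^2d\rho_S=\Big\|F_T(r)-\prod_{B\in\pi}F_B(r)\Big\|_2^2.
\end{equation}
This is dHSIC \cite{PBSP} of the groups $X_B$, $B\in\pi$, with the kernels $\prod_{k\in B}(1+\theta_k\kappa_k)$. For $\pi=\{A,B\}$ it is the squared multivariance of the two vectors $X_A$ and $X_B$ with respect to $\nu_A\otimes\nu_B$. It vanishes if and only if the groups are independent. For a partition $\pi$ of $[n]$ we compare it with
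\[
\cut_\theta(\pi):=\sum_{i<j\text{ in different blocks of }\pi}\theta_i\theta_jK_{ij}(\theta).
\]

\begin{theorem}[Cut representation]\label{thm:cut}
For every $\gamma>1$ there is a constant $C$, depending on $\gamma$ only, such that
\begin{align}
D_\theta(\pi)&\le C\ee^{C|\theta|}\cut_{\gamma\theta}(\pi),\label{eq:up}\\
\cut_\theta(\pi)&\le C\ee^{C|\theta|}D_{\gamma\theta}(\pi)\label{eq:low}
\end{align}
for all $n$, all distributions of $X$, all $\rho_k$, all weights $\theta$ and all partitions $\pi$ of $[n]$.
\end{theorem}

The proof is given in Section \ref{sec:proofs}; here we explain the difficulty. Formally $W_{ij}=F^2\,\partial_i\partial_j\log F$. So one would like to integrate $W_{ij}/F^2$ in order to bound $\log F-\log F_A-\log F_B$. But $F$ can vanish on the domain of integration. We therefore restrict $F$ to a complex plane, integrate only along circles on which the relevant functions are not too small, and fill in these circles by the maximum principle. The resulting random constant is absorbed by hypercontractivity, which is where the factor $\gamma$ is spent.

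\begin{remark}[Infinitely many variables]
Let $X_1,X_2,\dots$ be a sequence and $\sum_k\theta_k<\infty$. Then $K_{ij}$, $\cut_\theta$ and $D_\theta$ are defined as increasing limits over the initial segments, and Theorem \ref{thm:cut} passes to the limit. Also $K_{ij}=0$ still means that a free set separates $i$ and $j$. Indeed, every initial segment containing $i$ and $j$ then has such a set, restrictions of free sets are free, and K\H{o}nig's lemma yields a consistent choice.
\end{remark}

\subsection{Total multivariance and Gaussian kernels}

The total multivariance for the measures $\theta_k\rho_k$ is given by $\overline M_\theta^2:=\sum_{|S|\ge2}\theta^SM^2(X_S)$. For $\theta_k=1/\lambda$ this is, up to the factor $\lambda^n$, the $\lambda$-total multivariance of \cite{Boe}, see also \cite{CZ}. The cuts also control dHSIC with Gaussian kernels. For $n$ standardized variables the customary bandwidth is of order $\sqrt n$, which corresponds to $|\theta|$ of order one.

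\begin{corollary}\label{cor:total}
\begin{enumerate}[(a)]
\item Let $\pi$ be the partition into singletons. Then Theorem \ref{thm:cut} also holds, with another $C=C(\gamma)$, if $D_\theta(\pi)$ and $D_{\gamma\theta}(\pi)$ are replaced by $\overline M_\theta^2$ and $\overline M_{\gamma\theta}^2$.
\item Let all $X_k$ take values in $[-1,1]$ and let $\kappa_k(x,y)=\ee^{-|x-y|}$. For any partition $\pi$ of $[n]$, dHSIC of the groups $X_B$ with the kernels $\exp\big(-\frac12\sum_{k\in B}\theta_k(x_k-y_k)^2\big)$ is at most $C\ee^{C|\theta|}\cut_{9\theta}(\pi)$, where $C$ is an absolute constant.
\end{enumerate}
\end{corollary}

The proof is given in Section \ref{sec:corproof}.

\section{Testing using swap covariance}\label{sec:test}

Let $X^{(1)},\dots,X^{(N)}$, $N\ge2$, be independent copies of $X$. Put $L:=\lfloor N/2\rfloor$ and $U_l:=(X^{(2l-1)},X^{(2l)})$ for $l\le L$. The \textbf{sample swap covariance} and, for $\epsilon\in\{-1,1\}^L$, its normalized versions are
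\[
\hK_{ij}:=\frac1{L^2}\sum_{l,m=1}^Lh_{ij}(U_l,U_m),\qquad \T_{ij}(\epsilon):=\frac{\sum_{l,m}\epsilon_l\epsilon_m h_{ij}(U_l,U_m)}{\sum_lh_{ij}(U_l,U_l)},
\]
with $0/0:=0$. The test statistic is $\T_{ij}:=\T_{ij}(1,\dots,1)$. For fixed $l,m$ all products $\prod_{k\ne i,j}\kappa_k^+$ are obtained from partial products in $O(n^2)$ steps. So the whole matrix requires $O(nN^2)$ kernel evaluations and $O(n^2N^2)$ arithmetic operations.

Let $H_{ij}$ be the hypothesis that $i$ and $j$ belong to different clusters.

\begin{test}[Test for a common cluster]\label{test}
Let $\alpha\in(0,1)$.
\begin{enumerate}[(a)]
\item Distribution-free test: Reject $H_{ij}$ if $\T_{ij}>2\log(2/\alpha)$.
\item Resampling test: Draw $J\ge1/\alpha-1$ independent uniform sign vectors $\epsilon^{(1)},\dots,\epsilon^{(J)}$. Reject $H_{ij}$ if $1+\#\{b:\T_{ij}(\epsilon^{(b)})\ge\T_{ij}\}\le\alpha(J+1)$.
\end{enumerate}
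\end{test}

We use an inequality of Pinelis \cite[Theorem 3.5]{Pin}: independent centered variables $Y_l$ in a separable Hilbert space with $\|Y_l\|\le c_l$ satisfy
\begin{equation}\label{eq:pin}
\Prob\Big(\Big\|\sum_lY_l\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_lc_l^2}\Big),\qquad x>0.
\end{equation}
Note also that $\kappa_k^-(u,u)\le4$ and $\kappa_k^+(u,u)\le1+4\theta_k+2\theta_k^2\le\ee^{4\theta_k}$. Thus
\begin{equation}\label{eq:sigma}
\|\xi_{ij}(u)\|_2^2\le\sigma^2:=4\ee^{4|\theta|}\qquad\text{and}\qquad\T_{ij}\ge L\cdot\hK_{ij}/\sigma^2.
\end{equation}

\begin{theorem}[Level and consistency]\label{thm:test}
For every $N$ and every distribution satisfying $H_{ij}$, both versions of Test \ref{test} reject with probability at most $\alpha$. For every other distribution their power tends to $1$ as $N\to\infty$.
\end{theorem}

\begin{proof}
Put $\xi_l:=\xi_{ij}(U_l)$. By \eqref{eq:rep} we have $\T_{ij}(\epsilon)=\|\sum_l\epsilon_l\xi_l\|_2^2/\sum_l\|\xi_l\|_2^2$. For a uniform random $\epsilon$ we apply \eqref{eq:pin} conditionally on the data. This gives, for any distribution of $X$,
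\begin{equation}\label{eq:flip}
\Prob(\T_{ij}(\epsilon)\ge x)\le2\ee^{-x/2}.
\end{equation}

Under $H_{ij}$ choose a free set $A$ with $i\in A$ and $j\notin A$. For a fixed $\epsilon$ exchange the $A$-parts of the two observations in each pair with $\epsilon_l=-1$. This preserves the distribution of the sample, and it turns $(\xi_l)_l$ into $(\epsilon_l\xi_l)_l$. Hence $\T_{ij}$ also satisfies \eqref{eq:flip}, which proves the level of (a). Furthermore, if $\epsilon^{(0)}$ is another independent uniform sign vector, then $(\T_{ij},\T_{ij}(\epsilon^{(1)}),\dots,\T_{ij}(\epsilon^{(J)}))$ has the same distribution as $(\T_{ij}(\epsilon^{(0)}),\T_{ij}(\epsilon^{(0)}\epsilon^{(1)}),\dots,\T_{ij}(\epsilon^{(0)}\epsilon^{(J)}))$. The latter vector is exchangeable, which proves the level of (b).

If $H_{ij}$ fails, then $\hK_{ij}\to K_{ij}>0$ by the law of large numbers and Theorem \ref{thm:char}. So $\T_{ij}\to\infty$ by \eqref{eq:sigma}, while the resampled statistics remain tight by \eqref{eq:flip}.
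\end{proof}

\begin{remark}[Choosing kernels and weights from the data]\label{rem:adapt}
The argument for the level only needs that the positive semidefinite matrix $(h_{ij}(U_l,U_m))_{l,m}$ is multiplied by $\epsilon_l\epsilon_m$ under the exchange. Thus kernels and weights may depend on the unordered pairs $\{X_k^{(2l-1)},X_k^{(2l)}\}$, and on any independent sample. For example, one may standardize each variable or replace it by its ranks.
\end{remark}

\section{Dependence structure visualization and detection}\label{sec:detect}

By Theorem \ref{thm:cut} the strength of the dependence between groups can be read from a graph with no nodes other than the variables. Few edges are required.

\begin{corollary}[Sparse visualization]
For every $X$ and $\theta$ there is a weighted graph on $[n]$ with at most $4(n-1)$ edges whose components are the clusters and which has the following property. For all $\gamma>1$ and all partitions $\pi$ of $[n]$, the weight $w(\pi)$ of the edges between different blocks satisfies
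\[
C^{-1}\ee^{-C|\theta|}D_{\theta/\gamma}(\pi)\le w(\pi)\le9C\ee^{C|\theta|}D_{\gamma\theta}(\pi),
\]
with $C$ as in Theorem \ref{thm:cut}.
\end{corollary}

\begin{proof}
By \cite[Theorem 1.1]{BSS} with $d=4$, every weighted graph on $n$ nodes has a reweighted subgraph with at most $4(n-1)$ edges whose Laplacian quadratic form lies between $1$ and $9$ times the original one. Apply this to the weights $\theta_i\theta_jK_{ij}(\theta)$. The weight cut by $\pi$ is half the sum of the values of the quadratic form at the indicator vectors of the blocks. Hence $\cut_\theta(\pi)\le w(\pi)\le9\cut_\theta(\pi)$, and Theorems \ref{thm:char} and \ref{thm:cut} yield the claims.
\end{proof}

For the detection from samples put $R:=2\log(n(n-1)/\alpha)$. The \textbf{detected graph} has an edge between $i$ and $j$ if $\T_{ij}>R$. Its components are the \textbf{detected clusters}.

\begin{theorem}[Detection with finite sample error control]\label{thm:detect}
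Let $\sigma$ be as in \eqref{eq:sigma}. For every distribution of $X$ the following hold.
\begin{enumerate}[(a)]
\item With probability at least $1-\alpha$ the detected graph has no edge between different clusters, and it contains every edge with $K_{ij}(\theta)\ge9\sigma^2R/L$.
\item With probability at least $1-\alpha$ we have $\big|(\hK_{ij})^{1/2}-K_{ij}^{1/2}\big|<2\sigma\sqrt{R/L}$ for all $i\ne j$.
\item If $\alpha=N^{-2}$, then almost surely, for all large $N$, the detected graph is the union of the complete graphs on the clusters.
\end{enumerate}
\end{theorem}

\begin{proof}
Note that $2\ee^{-R/2}=\alpha/\binom n2$. The difference in (b) is at most $\|L^{-1}\sum_l(\xi_l-\E\xi_l)\|_2$. By \eqref{eq:pin} with $c_l=2\sigma$, the inequality in (b) fails for a given pair with probability at most $2\ee^{-R/2}$. A union bound gives (b).

Suppose that this inequality holds for a pair with $K_{ij}\ge9\sigma^2R/L$. Then $\hK_{ij}>\sigma^2R/L$, and so $\T_{ij}>R$ by \eqref{eq:sigma}. A pair from different clusters is joined with probability at most $2\ee^{-R/2}$, by Theorem \ref{thm:test}. No pair is of both kinds, so a union bound gives (a). Statement (c) follows from (a), Theorem \ref{thm:char} and the Borel--Cantelli lemma.
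\end{proof}

Thus, with confidence $1-\alpha$, every detected cluster is contained in a true cluster, however weak the dependence is. A dependence which is missed cannot cause a false merger in a later step.

To recover the clusters completely one needs a lower bound for the dependence within them. Let $\theta_k=1/n$. Denote by $\mathcal P(n,\varepsilon)$ the set of distributions with the following property: whenever a cluster is split into two nonempty parts, these parts contain nonempty sets $A$ and $B$, respectively, with
\begin{equation}\label{eq:sep}
D_\theta(\{A,B\})\ge\varepsilon^2\,\theta(A)\,\theta(B).
\end{equation}
For $A=\{i\}$ and $B=\{j\}$ this reads $M(X_i,X_j)\ge\varepsilon$. In general the sets $A$ and $B$ are unknown and of any size, and the dependence between them may be of any order.

\begin{corollary}[Minimax sample size]
\begin{enumerate}[(a)]
\item There is an absolute constant $C_0$ such that for $\varepsilon\in(0,1]$ and $N\ge C_0\,\varepsilon^{-2}\log(n/\alpha)$ the clusters detected with the weights $2/n$ are the true clusters with probability at least $1-\alpha$, for every distribution in $\mathcal P(n,\varepsilon)$.
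\item Let $d_k=1$ and $\rho_k=\rho$ for all $k$, put $\delta:=\int\sin^2t\,\rho(dt)$, and let $0<\varepsilon\le\delta$. If $N\le\delta^2\varepsilon^{-2}\log(1+\lfloor n/2\rfloor/4)$, then every estimator of the clusters errs with probability at least $3/8$ for some distribution in $\mathcal P(n,\varepsilon)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Let $A,B$ satisfy \eqref{eq:sep}. Apply \eqref{eq:up} with $\gamma=2$ to the family $X_{A\cup B}$, and use the monotonicity in Proposition \ref{prop:exp}. This yields $i\in A$ and $j\in B$ with $K_{ij}(2\theta)\ge\varepsilon^2/(4C\ee^C)$. Hence the pairs satisfying this bound connect each cluster, and Theorem \ref{thm:detect}(a) applies.

(b) Under $P_0$ let the $X_k$ be independent uniform signs. For $l\le m:=\lfloor n/2\rfloor$ let $P_l$ have the density $1+\tau x_{2l-1}x_{2l}$ with respect to $P_0$, where $\tau:=\varepsilon/\delta$. Under $P_l$ we have $M(X_{2l-1},X_{2l})=\tau\delta=\varepsilon$, so all these distributions belong to $\mathcal P(n,\varepsilon)$. The $m$ likelihood ratios of the sample are independent under $P_0^{\otimes N}$, with mean $1$ and second moment $(1+\tau^2)^N$. Thus the $\chi^2$ divergence of $m^{-1}\sum_{l=1}^mP_l^{\otimes N}$ from $P_0^{\otimes N}$ is $((1+\tau^2)^N-1)/m\le1/4$. Their total variation distance is therefore at most $1/4$. So the two error probabilities for deciding whether all clusters are singletons add up to at least $3/4$.
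\end{proof}

\section{Examples}\label{sec:ex}

In the first two examples $d_k=1$, $\rho_k=\rho$ and $\delta=\int\sin^2t\,\rho(dt)$.

\begin{example}[Noisy measurements of coins]\label{ex:coins}
Let $m\ge3$ and let $Z_1,\dots,Z_m$ be signs which are uniformly distributed subject to $Z_1\cdots Z_m=1$. Each $Z_l$ is observed $q$ times, each time multiplied by an independent sign with mean $\tau\in(0,1]$. The remaining $n-mq$ variables are independent of these and otherwise arbitrary. Any $m-1$ of the $m$ groups are independent. A set $S$ with one variable from each group is $(m-1)$-independent and has $M^2(X_S)=(\tau^2\delta)^m$. For $\theta_k=1/n$ and $i,j$ from different groups Proposition \ref{prop:exp} gives
\[
K_{ij}\ge(q/n)^{m-2}(\tau^2\delta)^m.
\]
Let $m$ and $\tau$ be fixed. If $q$ is proportional to $n$, then $O(\log n)$ samples reveal the dependence of order $m$, and neither $m$ nor the groups have to be known.

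For $q=1$ the bound requires a sample size of order $n^{m-2}\log n$. A search through all $\binom nm$ tuples needs far fewer samples in this case. Equal weights thus trade samples for the search, and weights concentrated on promising variables (Remark \ref{rem:adapt}) reduce the loss. Some cost is to be expected: for $\tau<1$ this is the problem of learning a sparse parity with noise, for which no algorithm with running time $n^{o(m)}$ is known, cf.\ \cite{Val}.
\end{example}

\begin{example}[The factor $\gamma$ is necessary]\label{ex:sharp}
Take $m=n$ and $q=1$ in Example \ref{ex:coins}. Then $D_\theta(\{A,A^c\})=\theta^{[n]}M^2(X)>0$ has the same value for all splits. In any graph with nonnegative weights of total sum $w$, some single node has a cut of weight at most $2w/n$, and some split has a cut of weight at least $w/2$. So a graph whose cuts lie between $C^{-1}D_\theta$ and $CD_\theta$ can only exist if $C^2\ge n/4$.
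\end{example}

\begin{example}[A link which no joint multivariance shows]
Let the signs $(X_1,Y,Y',X_3)$ have the density $1+(x_1y+y'x_3)/2$ with respect to the uniform distribution, and put $X_2:=(Y,Y')$. There is only one cluster, but $M(X_1,X_3)=M(X_1,X_2,X_3)=0$. With $c_{kl}:=I_{\{k,l\}}(f_{\{k,l\}}-f_k\otimes f_l)$ one has
\[
F=F_{\{1\}}F_{\{2\}}F_{\{3\}}+z_1z_2c_{12}F_{\{3\}}+z_2z_3c_{23}F_{\{1\}}\qquad\text{and}\qquad W_{13}=-z_2^2c_{12}c_{23}.
\]
Hence $K_{13}=\theta_2^2\|c_{12}c_{23}\|_2^2>0$. This shows that Theorem \ref{thm:char} needs the quadratic term in $\kappa_k^+$.
\end{example}

\section{Further results and proofs}\label{sec:proofs}

Throughout this section $\gamma>1$ is fixed, and $c$ denotes constants which depend only on $\gamma$ and may change from line to line. The constants are large, and we do not try to optimize them. They do not enter the tests or Theorem \ref{thm:detect}.

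\subsection{Stability of factorization in two complex variables}

Part (a) of the next lemma is a form of Cartan's minimum modulus estimate, see \cite{Lev}. We include a proof.

\begin{lemma}\label{lem:circle}
Let $0<R_1<R_2<\gamma$. There is $\lambda=\lambda(R_1,R_2,\gamma)$ such that the following holds for each polynomial $f$ with $f(0)\ne0$ and $|f(s)|\le\Lambda$ for $|s|\le\gamma$.
\begin{enumerate}[(a)]
\item There is $\varrho\in[R_1,R_2]$ such that $|f(s)|\ge\Lambda(|f(0)|/\Lambda)^\lambda$ for all $|s|=\varrho$.
\item If $h$ is a polynomial with $|fh'-f'h|\le w$ on $\{|s|\le R_2\}$, then
\[
|f(0)h(s)-f(s)h(0)|\le8\gamma\,(\Lambda/|f(0)|)^{2\lambda}\,w\qquad\text{for }|s|\le R_1.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Rescale such that the disc has radius $1$ and $\Lambda=1$. Write $f=\Pi u$, where $\Pi(s)=\prod_b\frac{s-b}{1-\bar bs}$ is the Blaschke product over the zeros of $f$ in the open unit disc. Then $-\log|u|$ is nonnegative and harmonic in this disc. Harnack's inequality gives
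\begin{equation}\label{eq:harnack}
-\log|u(s)|\le-\frac2{1-R_2}\log|u(0)|\qquad\text{for }|s|\le R_2.
\end{equation}
For $|s|=\varrho$ and $|b|=\beta$ a Blaschke factor has modulus at least $|\varrho-\beta|/(1-\varrho\beta)$. Let $\ell(\beta)$ be the average of $\log\frac{1-\varrho\beta}{|\varrho-\beta|}$ over $\varrho\in[R_1,R_2]$. The function $\ell$ is bounded on $(0,1)$, since the logarithm is locally integrable. For $\beta\ge(1+R_2)/2$ we have
\[
\log\frac{1-\varrho\beta}{\beta-\varrho}=\log\Big(1+\frac{(1-\beta)(1+\varrho)}{\beta-\varrho}\Big)\le\frac{4(1-\beta)}{1-R_2}\le\frac{4\log(1/\beta)}{1-R_2}.
\]
Hence there is $\lambda\ge2/(1-R_2)$ with $\ell(\beta)\le\lambda\log(1/\beta)$ for all $\beta\in(0,1)$. Sum over the zeros, and choose a radius $\varrho$ at which the sum does not exceed its average. Then $-\log|\Pi(s)|\le-\lambda\log|\Pi(0)|$ for $|s|=\varrho$. Adding \eqref{eq:harnack} proves (a).

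(b) Let $\eta:=\Lambda(|f(0)|/\Lambda)^\lambda$. On the circle from (a) we have $|(h/f)'|\le w/\eta^2$. Let $v$ be the value of $h/f$ at one point of this circle. Every other point is reached by an arc of length at most $4\gamma$. Thus
\[
|h-vf|\le4\gamma\Lambda w/\eta^2
\]
on the circle, and by the maximum principle also inside it. The claim follows from the identity
\[
f(0)h(s)-f(s)h(0)=f(0)\,(h-vf)(s)-f(s)\,(h-vf)(0).\qedhere
\]
\end{proof}

\begin{lemma}[Linear stability]\label{lem:stab}
Let $g(s,t)$ be a polynomial with $g(0,0)=1$. Suppose that $|g|\le\Lambda$ and $|gg_{st}-g_sg_t|\le w$ for $|s|,|t|\le\gamma$, where subscripts denote partial derivatives. Then
\[
|g(1,1)-g(1,0)g(0,1)|\le c\Lambda^cw.
\]
\end{lemma}

\begin{proof}
Fix $1<R_1<R_2<\gamma$. Take $\lambda$ so large that Lemma \ref{lem:circle} holds for both pairs of radii $(1,R_1)$ and $(R_1,R_2)$. Part (a), applied to $g(0,\cdot)$, yields $\varrho\in[R_1,R_2]$ with $|g(0,t)|\ge\Lambda^{1-\lambda}$ for $|t|=\varrho$. For each such $t$ apply part (b) to $f=g(\cdot,t)$ and $h=g_t(\cdot,t)$ at the point $s=1$. This gives
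\[
|g(0,t)g_t(1,t)-g_t(0,t)g(1,t)|\le8\gamma\Lambda^{2\lambda^2}w.
\]
By the maximum principle this inequality extends to all $|t|\le R_1$. Its left hand side is $|fh'-f'h|$ for the new pair $f=g(0,\cdot)$, $h=g(1,\cdot)$. A second application of part (b), now with the radii $(1,R_1)$, shows
\[
|g(0,0)g(1,1)-g(0,1)g(1,0)|\le64\gamma^2\Lambda^{2\lambda^2+2\lambda}w.\qedhere
\]
\end{proof}

\subsection{Moment estimates}

\begin{lemma}\label{lem:mom}
\begin{enumerate}[(a)]
\item If $P$ is graded and $p\ge2$, then $\|P(z)\|_p\le\|P(\sqrt{p-1}\,z)\|_2$.
\item For all integers $m\ge1$ we have $\|F_B(z)\|_{2m}\le\exp\big(\frac m2\sum_{k\in B}|z_k|^2\big)$.
\item Let $p\ge1$, let $g(s,t)=\sum g_{k,l}s^kt^l$ be a polynomial with coefficients in $L^p$, and put $g^*(\varrho):=\max_{|s|=|t|=\varrho}\|g(s,t)\|_p$. Then
\[
\|g_{k,l}\|_p\le\varrho^{-k-l}g^*(\varrho)\qquad\text{and}\qquad\Big\|\max_{|s|,|t|\le\gamma}|g(s,t)|\Big\|_p\le(1-1/\gamma)^{-2}g^*(\gamma^2).
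\]
\end{enumerate}
\end{lemma}

\begin{proof}
Nelson's hypercontractivity theorem \cite[Chapter 5]{Jan} states that $\|\sum_dY_d\|_p\le\|\sum_d(p-1)^{d/2}Y_d\|_2$ if each $Y_d$ belongs to the Wiener chaos of order $d$. It holds for complex valued variables as well, since the Ornstein--Uhlenbeck semigroup is positive. This is (a).

Each $G_k(x)$ is a standard complex Gaussian variable, and so
\[
\E_\zeta|1+z_kG_k(x)|^{2m}=\sum_{l=0}^m\binom ml^2l!\,|z_k|^{2l}\le\ee^{m^2|z_k|^2}.
\]
Now (b) follows from \eqref{eq:F}, Jensen's inequality and the independence of the fields.

The first claim in (c) follows from Cauchy's formula and Minkowski's inequality. For the second, bound the maximum by $\sum_{k,l}|g_{k,l}|\gamma^{k+l}$ and take $\varrho=\gamma^2$.
\end{proof}

\subsection{Proof of the cut representation (Theorem \ref{thm:cut})}

If $\pi$ has one block, all quantities vanish. In Steps 1 and 2 let $\pi=\{A,B\}$ and $\Delta:=F-F_AF_B$. Then $\Delta$ is graded and $D_\theta(\pi)=\|\Delta(r)\|_2^2$. By \eqref{eq:rep} we also have $\cut_\theta(\pi)=\sum_{i\in A,j\in B}\|V_{ij}(r)\|_2^2$. Put $p:=1+\gamma^2$ and define $q$ by $1/p+1/q=1/2$.

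\medskip\noindent\textbf{Step 1: inequality \eqref{eq:up} for two blocks.}
Let $z(s,t)$ have the coordinates $sr_k$ for $k\in A$ and $tr_k$ for $k\in B$. Put $g(s,t):=F(z(s,t))$ and $V:=\sum_{i\in A,j\in B}V_{ij}$. Then $g(0,0)=1$,
\[
g(1,1)-g(1,0)g(0,1)=\Delta(r)\qquad\text{and}\qquad st\,(gg_{st}-g_sg_t)=V(z(s,t)).
\]
Let $\Lambda$ and $w$ be the random maxima of $|g|$ and $|gg_{st}-g_sg_t|$ on $\{|s|,|t|\le\gamma\}$. Lemma \ref{lem:stab} and H\"older's inequality give
\[
\|\Delta(r)\|_2\le c\,\|\Lambda^c\|_q\,\|w\|_p.
\]
By Lemma \ref{lem:mom}(c) and (b), with $m$ large enough, the factor $\|\Lambda^c\|_q$ is at most $c\ee^{c|\theta|}$. By Lemma \ref{lem:mom}(c) and (a), together with \eqref{eq:graded},
\[
\|w\|_p\le c\max_{|s|=|t|=\gamma^2}\|V(z(s,t))\|_p\le c\,\|V(\gamma^3r)\|_2.
\]
The coefficient $(V_{ij})_a$ vanishes unless $a_i=a_j=1$. So at most $|a|^2$ pairs $(i,j)$ contribute to $V_a$, and $|a|^2\le c\gamma^{2|a|}$. The Cauchy--Schwarz inequality and \eqref{eq:graded} yield
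\[
\|V(\gamma^3r)\|_2^2\le\sum_a\gamma^{6|a|}\theta^a|a|^2\sum_{i\in A,j\in B}\|(V_{ij})_a\|_2^2\le c\sum_{i\in A,j\in B}\|V_{ij}(\gamma^4r)\|_2^2.
\]
Altogether $D_\theta(\pi)\le c\ee^{c|\theta|}\cut_{\gamma^8\theta}(\pi)$.

\medskip\noindent\textbf{Step 2: inequality \eqref{eq:low} for two blocks.}
Fix $\epsilon\in\{-1,1\}^n$. Now let $z(s,t)$ have the coordinates $r_k(1+s\epsilon_k)$ for $k\in A$ and $r_k(1+t\epsilon_k)$ for $k\in B$. Let $g$, $u$ and $v$ be the values of $F$, $F_AF_B$ and $\Delta$ at $z(s,t)$. Then $g=u+v$ and $uu_{st}=u_su_t$. Evaluating at $s=t=0$ we get
\begin{equation}\label{eq:four}
\sum_{i\in A,j\in B}\epsilon_i\epsilon_jV_{ij}(r)=gg_{st}-g_sg_t=vg_{st}+uv_{st}-v_sg_t-u_sv_t.
\end{equation}
For $|s|=|t|=\gamma-1$ we have $|z_k(s,t)|\le\gamma r_k$. At these points Lemma \ref{lem:mom}(a) gives $\|v\|_p\le\|\Delta(\gamma^2r)\|_2$. Lemma \ref{lem:mom}(b) and the independence of $F_A$ and $F_B$ give $\|g\|_q,\|u\|_q\le\ee^{c|\theta|}$. By Lemma \ref{lem:mom}(c) the same bounds hold, up to a factor $c$, for the values and derivatives at the origin which appear in \eqref{eq:four}. Hence H\"older's inequality shows
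\[
\Big\|\sum_{i\in A,j\in B}\epsilon_i\epsilon_jV_{ij}(r)\Big\|_2^2\le c\ee^{c|\theta|}D_{\gamma^4\theta}(\pi).
\]
The average of the left hand side over all $\epsilon$ is $\cut_\theta(\pi)$.

Both $D_\theta$ and $\cut_\theta$ are nondecreasing in $\theta$. So Steps 1 and 2, used with $\gamma^{1/8}$ in place of $\gamma$, prove the theorem for two blocks.

\medskip\noindent\textbf{Step 3: inequality \eqref{eq:up} for all partitions.}
Give a pair $\{i,j\}$ the weight $\gamma^2\theta_i\theta_jK_{ij}(\gamma\theta)$ if $\pi$ separates it, and the weight $0$ otherwise. The total weight is $\omega:=\cut_{\gamma\theta}(\pi)$. Let $T$ be a union of at least two blocks. Then $T$ can be split into two nonempty unions of blocks $T'$ and $T''$ such that at least half of the weight inside $T$ lies between $T'$ and $T''$. Indeed, a uniformly random assignment of the blocks to two sides cuts half of the weight on average, and if the weight is zero any split will do.

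Start with $\pi_0:=\{[n]\}$. Obtain $\pi_{l+1}$ from $\pi_l$ by splitting in this way each cell which is not a block of $\pi$. After finitely many steps we arrive at $\pi$, and the total weight inside the cells of $\pi_l$ is at most $2^{-l}\omega$.

In the rest of this step all polynomials are evaluated at $r$. For $T\in\pi_l$ let $\Delta_T:=F_T-F_{T'}F_{T''}$ if $T$ is split, and $\Delta_T:=0$ otherwise. Apply the case of two blocks to each family $X_T$, and use the monotonicity in Proposition \ref{prop:exp}. This gives
\begin{equation}\label{eq:level}
\sum_{T\in\pi_l}\|\Delta_T\|_2^2\le c\ee^{c|\theta|}2^{-l}\omega.
\end{equation}
Put $P_l:=\prod_{T\in\pi_l}F_T$. Replacing one factor at a time we obtain
\[
P_l-P_{l+1}=\sum_{T\in\pi_l}\Delta_T\prod_{S\in\pi_l,\,S\ne T}Y_{S,T}\qquad\text{with }Y_{S,T}\in\{F_S,\,F_S-\Delta_S\}.
\]
Factors which belong to different cells are independent. Moreover $\E_\zeta\Delta_S=0$ and $\E_\zeta Y_{S,T}=1$, and $\|Y_{S,T}\|_2^2\le\ee^{\theta(S)}$ by Lemma \ref{lem:mom}(b). Using $\ee^x-1\le x\ee^x$ we find
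\[
\big|\E_\zeta\,\Delta_S\overline{Y_{S,T}}\big|=\big|\E_\zeta\,\Delta_S\overline{(Y_{S,T}-1)}\big|\le\|\Delta_S\|_2\sqrt{\theta(S)}\,\ee^{\theta(S)/2}.
\]
So the inner product of the summands for two different cells $S$ and $T$ has modulus at most $\ee^{|\theta|}\|\Delta_S\|_2\|\Delta_T\|_2\sqrt{\theta(S)\theta(T)}$. Consequently
\[
\|P_l-P_{l+1}\|_2^2\le\ee^{|\theta|}\Big[\sum_{T\in\pi_l}\|\Delta_T\|_2^2+\Big(\sum_{T\in\pi_l}\|\Delta_T\|_2\sqrt{\theta(T)}\Big)^2\Big]\le\ee^{|\theta|}(1+|\theta|)\sum_{T\in\pi_l}\|\Delta_T\|_2^2.
\]
By \eqref{eq:D}, the triangle inequality and \eqref{eq:level} we conclude
\[
D_\theta(\pi)^{1/2}\le\sum_l\|P_l-P_{l+1}\|_2\le c\ee^{c|\theta|}\sqrt\omega\,\sum_{l\ge0}2^{-l/2},
\]
which is \eqref{eq:up}.

\medskip\noindent\textbf{Step 4: inequality \eqref{eq:low} for all partitions.}
As in Step 3 there is a split $\{A,B\}$ of $[n]$ into unions of blocks with $\cut_\theta(\pi)\le2\cut_\theta(\{A,B\})$. Let $\widetilde F_A$ be the product of the $F_S$ over the blocks $S\subset A$, and define $\widetilde F_B$ likewise. Then
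\[
F-F_AF_B=(F-\widetilde F_A\widetilde F_B)-(F_A-\widetilde F_A)F_B-\widetilde F_A(F_B-\widetilde F_B).
\]
Evaluate this at $\sqrt\gamma\,r$. The first bracket has norm $D_{\gamma\theta}(\pi)^{1/2}$. The other two brackets arise from the first by setting variables to zero, so by \eqref{eq:graded} their norms are not larger. Each is multiplied by an independent factor of norm at most $\ee^{\gamma|\theta|/2}$. Hence $D_{\gamma\theta}(\{A,B\})\le9\ee^{\gamma|\theta|}D_{\gamma\theta}(\pi)$, and the case of two blocks completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:total}}\label{sec:corproof}

(a) Let $\mathcal H_k(\theta)$ be the space $\C\oplus L^2(\rho_k)$ with $\|(b,g)\|^2=|b|^2+\theta_k\|g\|^2$, and let $\chi_k$ be the random function $t\mapsto\ee^{\ii X_k\cdot t}$. In $\otimes_k\mathcal H_k(\theta)$ the vectors
\[
\E\otimes_k(1,\chi_k)-\otimes_k(1,f_k)\qquad\text{and}\qquad\E\otimes_k(1,\chi_k-f_k)-\otimes_k(1,0)
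\]
have the squared norms $D_\theta(\pi)$ and $\overline M_\theta^2$. They are mapped to each other by the tensor products of the maps $(b,g)\mapsto(b,g\mp bf_k)$. We have $\|g\mp bf_k\|^2\le\gamma\|g\|^2+\gamma'|b|^2$ with $\gamma':=\gamma/(\gamma-1)$. So, as operators from $\mathcal H_k(\gamma\theta)$ to $\mathcal H_k(\theta)$, these maps have squared norm at most $1+\gamma'\theta_k$. Thus
\[
\overline M_\theta^2\le\ee^{\gamma'|\theta|}D_{\gamma\theta}(\pi)\qquad\text{and}\qquad D_\theta(\pi)\le\ee^{\gamma'|\theta|}\overline M_{\gamma\theta}^2.
\]
Use these inequalities and Theorem \ref{thm:cut}, each with $\sqrt\gamma$ in place of $\gamma$.

\medskip
(b) Integration by parts shows that $\kappa(x,y)=\ee^{-|x-y|}$ is the reproducing kernel on $[-1,1]$ for the norm
\[
\|u\|_\kappa^2=\frac12\int_{-1}^1\big(u'(x)^2+u(x)^2\big)dx+\frac12\big(u(-1)^2+u(1)^2\big)\le\|u'\|_\infty^2+2\|u\|_\infty^2.
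\]
Hence $\|\sin(t\,\cdot)\|_\kappa^2\le3t^2$ and $\|\cos(t\,\cdot)-1\|_\kappa^2\le\frac32t^4$. Let $\mu$ be a finite signed measure on $[-1,1]$ with total mass $b$, and put $\mathcal E:=\iint\kappa\,d\mu\,d\mu$. Then $(\int u\,d\mu)^2\le\|u\|_\kappa^2\,\mathcal E$, and therefore
\[
\Big|\int\ee^{\ii tx}\mu(dx)\Big|^2=\Big(b+\int(\cos tx-1)\,\mu(dx)\Big)^2+\Big(\int\sin tx\,\mu(dx)\Big)^2\le(1+\theta_k)b^2+\Big(\frac32\Big(1+\frac1{\theta_k}\Big)t^4+3t^2\Big)\mathcal E.
\]
Averaging over $t\sim N(0,\theta_k)$ gives
\[
\iint\ee^{-\theta_k(x-y)^2/2}\mu(dx)\mu(dy)\le(1+\theta_k)\big(b^2+8\theta_k\mathcal E\big).
\]
So the kernel $\ee^{-\theta_k(x-y)^2/2}$ is dominated by $(1+\theta_k)(1+8\theta_k\kappa)$ in the positive semidefinite order. This order is preserved by tensor products of positive semidefinite kernels. Now dHSIC is the quadratic form of the product kernel at the difference between the distribution of $X$ and the product of the distributions of the groups. Thus the Gaussian dHSIC is at most $\ee^{|\theta|}D_{8\theta}(\pi)$, and \eqref{eq:up} with $\gamma=9/8$ finishes the proof. \qed

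\end{document}
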